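\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Xs}{X_{\star}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Eproof}{\hfill$\square$}

\begin{document}

\title[Stalling of an extended Gauss-Newton method]{Stalling of an extended Gauss-Newton method from large random starts in low-rank quadratic sensing}
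\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The global convergence theory of Tran-Dinh's extended Gauss-Newton (GN) method assumes that the smallest singular value of the iterates stays away from zero.
We show that, for the symmetric method, this condition and convergence can both fail with probability tending to one.
Our example is the population loss of Gaussian quadratic sensing in dimension $n\to\infty$, with a trace-one target of known fixed rank $r\geq 2$ and bounded condition number.
It has no spurious local minima.
Let the step-size be found by Armijo backtracking from the full step with a constant $c>9/(r+8)$ or, if $r\geq 11$, by exact minimization over $[0,1]$.
From a Gaussian start with $\E\norm{U_0}_F^2=\tau\geq1$, with probability tending to one, the method recovers the target if $\tau\ll n^{1/2+1/r}$ and stalls at a rank-deficient nonstationary point if $\tau\gg n^{1/2+1/r}$.
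For $r\geq3$, standard normal entries lie in the second regime.
We also treat any number $l\geq C_0n$ of measurements.
If $r\geq1+9/c^2$ and the entries of the start are independent and uniform on $[0,1]$, then, with probability tending to one, every choice of GN directions and Armijo step-sizes stalls.
All these results also hold for the scaled gradient direction.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\paragraph{\textbf{Problem statement:}}
We study a Gauss-Newton (GN) method for the symmetric low-rank problem
\begin{equation}\label{eq:prob}
\min_{U\in\R^{n\times r}}\Big\{\Phi(U):=f(UU^{\top})\Big\},\qquad f(X):=\tfrac12\norm{\Ac(X)-B}_2^2,
\end{equation}
where $\Ac$ is a linear operator on symmetric matrices.
Tran-Dinh \cite{TD} bounds $f$ from above by a quadratic with Hessian $L\Id$, where $L:=\norm{\Ac}^2$, and linearizes $UU^{\top}$.
This gives the subproblem
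\begin{equation}\label{eq:sub}
\min_{D\in\R^{n\times r}}\norm{UD^{\top}+DU^{\top}+L^{-1}\nabla f(UU^{\top})}_F^2 .
\end{equation}
Algorithm 3 of \cite{TD} takes the solution $D=-L^{-1}(\Id-\frac12UU^{\dagger})\nabla f(UU^{\top})(U^{\dagger})^{\top}$ and backtracks from the full step.
By \cite[Corollary 5.1]{TD}, bounded iterates satisfy $\nabla\Phi(U_k)\to0$, provided that
\begin{equation}\label{eq:rank}
\inf_{k\geq0}\sigma_{\min}(U_k)>0 .
\end{equation}
Condition \eqref{eq:rank} concerns the output of the algorithm and cannot be checked in advance.
We ask whether it can be removed, at least for a random start on a problem with zero residual, known rank and no spurious local minima.

Our main example adds a single trace measurement to the identity operator:
\begin{equation}\label{eq:model}
f(X)=\tfrac12\norm{X-\Xs}_F^2+\tfrac{\gamma}{2}(\tr X-1)^2,\qquad L=1+\gamma n .
\end{equation}
Here $\gamma>0$, and $\Xs\succeq0$ has rank $r$ and trace one.
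For $\gamma=\frac12$ we have $f(X)=\frac14\E\big(a^{\top}(X-\Xs)a\big)^2$ with $a\sim\mathcal{N}(0,\Id_n)$.
This is the population loss of Gaussian quadratic sensing \cite{LMCC}, the rank-$r$ form of phase retrieval.

\vspace{0.5ex}
\paragraph{\textbf{Related work:}}
For the identity operator, the direction above is due to Liu, Wen and Zhang \cite{LWZ}, who proved global convergence of a safeguarded version.
A close relative is the scaled gradient direction, used for PhaseLift in \cite{HGZ} and analyzed from spectral starts in \cite{TMC}.
GN methods that keep $\Ac$ inside the subproblem converge quadratically from accurate starts in matrix sensing \cite{WCXY,ZN}.

It is classical that a linesearch Newton iteration can converge to a singular nonstationary point with step-sizes tending to zero; see Powell \cite{Powell} and Byrd, Marazzi and Nocedal \cite{BMN}.
The failure studied here is of that kind.
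For low-rank matrices, the closest negative result is due to Levin, Kileel and Boumal \cite{LKB}.
They design an objective and a starting point from which a projected gradient method converges to a nonstationary matrix of lower rank, while its stationarity measure tends to zero.

The closest results on random starts are positive.
Hou, Li and Zhang \cite{HLZ2} show that, for the identity operator and a target with distinct nonzero eigenvalues, the Riemannian gradient flow almost surely avoids the spurious limits of rank $r-1$.
In \cite{HLZ1} they obtain fast convergence from random starts, under additional assumptions, for the identity operator and for the rank-one case of \eqref{eq:model}.
To our knowledge, no earlier work shows that a GN or scaled gradient method stalls with high probability on a standard recovery model, or determines the initialization scale at which this begins.

\vspace{0.5ex}
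\paragraph{\textbf{Motivation:}}
The following heuristic explains the example.
Suppose that $UU^{\top}$ has one large eigenvalue $\lambda$ and $r-1$ tiny ones.
On the range of $U$, the gradient of \eqref{eq:model} has one eigenvalue near $(1+\gamma)\lambda$ and $r-1$ eigenvalues near $\gamma\lambda$.
Subproblem \eqref{eq:sub} therefore predicts a decrease proportional to $(1+\gamma)^2+(r-1)\gamma^2$.
Since the tiny eigenvalues cannot become negative, only the fraction
\begin{equation}\label{eq:cstar}
c_*:=\frac{(1+\gamma)^2}{(1+\gamma)^2+(r-1)\gamma^2}\qquad\Big(c_*=\frac{9}{r+8}\ \text{ for }\gamma=\tfrac12\Big)
\end{equation}
of this decrease can be sustained.
A linesearch that obtains a larger fraction must draw the rest from the tiny eigenvalues, so its step-sizes are summable.
The main work is to show when a Gaussian start, whose eigenvalues are almost equal, is driven into such a trap.

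\vspace{0.5ex}
\paragraph{\textbf{Contribution:}}
Items (a)--(c) concern \eqref{eq:model} with fixed $r\geq2$, large $n$, a well-conditioned target and step-sizes in $(0,1]$.
\begin{itemize}
\item[(a)] If the Armijo constant $c$ exceeds $c_*$, then every admissible choice of step-sizes stalls from all sufficiently distant points of almost every ray (Theorem \ref{th:stall}).
This is false for every $c<c_*$ (Theorem \ref{th:sharp}).
\item[(b)] Exact linesearch stalls in the same way if $c_*<\frac12$.
Backtracking with factor $\beta$ on a randomly shifted grid stalls with high probability, for every Armijo constant, if $c_*\leq(1-\beta)/2$.
\item[(c)] For Gaussian starts with $\E\norm{U_0}_F^2\geq1$, the critical order of $\E\norm{U_0}_F^2$ is $n^{1/2+1/(2r\gamma)}$ (Theorem \ref{th:threshold}).
Below it, backtracking and exact linesearch take only full steps and recover $\Xs$.
Above it, the rules in (a) and (b) stall, with an error that tends to infinity.
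Both statements hold with probability tending to one.
\item[(d)] For Gaussian quadratic sensing with $l\geq C_0n$ measurements and $r\geq1+9/c^2$, a start with independent uniform entries in $[0,1]$ stalls with probability tending to one (Corollary \ref{co:finite}).
This holds simultaneously for all solutions of \eqref{eq:sub} and all Armijo step-sizes, of any length.
\end{itemize}
We use the standard Armijo test.
The test printed in \cite{TD} accepts no step at all at distant points of \eqref{eq:model}; see Remark \ref{re:source}.

\vspace{0.5ex}
\paragraph{\textbf{Paper outline:}}
Section \ref{sec:prelim} fixes the notation and the method.
Section \ref{sec:stall} gives the lower bound for distant starts, and Section \ref{sec:gauss} the threshold for Gaussian starts.
Section \ref{sec:finite} treats arbitrary GN directions and finitely many measurements.
The proofs are collected in the appendix.

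\section{Basic notation and the Gauss-Newton scheme}\label{sec:prelim}

\subsection{Basic notation and assumptions}
We write $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the spectral, Frobenius and nuclear norms, and $U^{\dagger}$ for the pseudo-inverse.
To $U\in\R^{n\times r}$ we attach
\[
X:=UU^{\top},\quad T:=\tr X,\quad P:=UU^{\dagger},\quad P^{\perp}:=\Id-P,\quad G:=\nabla f(X).
\]
The $r$ largest eigenvalues of $X$ are $\lambda_1\geq\dots\geq\lambda_r$, with orthonormal eigenvectors $u_1,\dots,u_r$.
An index $k$ refers to the $k$-th iterate, and an index $+$ to the next iterate.
Except in Section \ref{sec:finite}, the following assumption is in force.

\begin{assumption}\label{as:A1}
The numbers $r\geq2$, $\gamma>0$ and $\mu>0$ are fixed.
The function $f$ is given by \eqref{eq:model}, where $\Xs\succeq0$ has rank $r$, trace one, and $\lambda_r(\Xs)\geq\mu$.
\end{assumption}

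Under this assumption we have $G=X-\Xs+z\Id$, and we use the abbreviations
\[
z:=\gamma(T-1),\qquad \omega:=\sqrt{\tr(P\Xs)}\in[0,1],\qquad q:=1+r\gamma .
\]
The letter $C$ denotes positive constants that may change from line to line.
They depend only on $r,\gamma,\mu$, the linesearch parameters and other parameters declared fixed, and never on $n$, $\Xs$ or the iterate.
The same applies to $O(\cdot)$ and to the phrase ``for large $n$''.
We write $x\asymp y$ if $y/C\leq x\leq Cy$.

\subsection{Optimality condition}
Since $\nabla\Phi(U)=2GU$, the point $U$ is stationary exactly when $GU=0$.
The next lemma, proved in Appendix \ref{ap:saddle}, shows that \eqref{eq:model} has no spurious local minima.

\begin{lemma}\label{le:saddle}
If $U$ is stationary and $UU^{\top}\neq\Xs$, then $\nabla^2\Phi(U)$ has a negative eigenvalue.
If $U$ also has full rank, then there are $\mu',\lambda'>0$ and $Y\neq0$ with
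\[
U^{\top}Y=0,\qquad YU^{\top}U=\lambda'Y,\qquad \nabla^2\Phi(U)[Y]=-2\mu'Y .
\]
\end{lemma}

\subsection{The damped-step scheme}
For $U$ of full rank, let
\begin{equation}\label{eq:dir}
D:=-L^{-1}JG(U^{\dagger})^{\top},\qquad J:=\tfrac12P+\sigma P^{\perp},\qquad \sigma\in\{1,\tfrac12\}.
\end{equation}
The value $\sigma=1$ gives the GN direction of \cite{TD}, and $\sigma=\frac12$ gives the scaled gradient direction.
All our statements hold for both values.
For a step-size $\alpha>0$, put $h:=\alpha/L$ and $U(h):=U+\alpha D$.
Then
\begin{equation}\label{eq:Xh}
X(h):=U(h)U(h)^{\top}=X-hW+h^2N,
\end{equation}
where $W:=JGP+PGJ$ and $N:=JGX^{\dagger}GJ\succeq0$.
We have $PWP=PGP$ and $\tr W=\tr(PG)$.
The first identity gives
\begin{equation}\label{eq:top}
\lambda_1(X(h))\geq u_1^{\top}X(h)u_1\geq\lambda_1-h\,u_1^{\top}Gu_1 .
\end{equation}
We define the slope and, when it is nonzero, the ratio of actual to predicted decrease:
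\begin{equation}\label{eq:slope}
\Delta:=\ip{G,W}=\norm{PGP}_F^2+2\sigma\norm{P^{\perp}GP}_F^2,\qquad \varrho(h):=\frac{f(X)-f(X(h))}{h\Delta}.
\end{equation}
Since $\frac12\Id\preceq J\preceq\Id$, these quantities satisfy
\begin{equation}\label{eq:basic}
\norm{GP}_F^2\leq\Delta\leq2\norm{GP}_F^2,\qquad \norm{W}_*\leq2\sqrt{r\Delta},\qquad \tr N\leq\Delta/\lambda_r .
\end{equation}

\subsection{Linesearch rules}
Fix $c,\beta\in(0,1)$.
The Armijo test is
\begin{equation}\label{eq:armijo}
\Phi(U+\alpha D)\leq\Phi(U)+c\,\alpha\ip{\nabla\Phi(U),D},
\end{equation}
which is equivalent to $\varrho(h)\geq c$ when $\Delta>0$.
We consider four rules and attach an effective constant $\bar c$ to each.
\begin{itemize}
\item[(A)] \emph{Arbitrary Armijo steps:} any $\alpha\in(0,1]$ satisfying \eqref{eq:armijo}. Here $\bar c:=c$.
\item[(B)] \emph{Backtracking:} the first of $1,\beta,\beta^2,\dots$ satisfying \eqref{eq:armijo}. Here $\bar c:=c$.
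\item[(E)] \emph{Exact linesearch:} a minimizer of $\Phi(U+\alpha D)$ over $[0,1]$, with $\alpha=1$ if $D=0$. Here $\bar c:=\frac12$.
\item[(R)] \emph{Randomized backtracking:} the first of $\xi,\xi\beta,\xi\beta^2,\dots$ satisfying \eqref{eq:armijo}, where $\log_{\beta}\xi$ is uniform on $[0,1)$ and is drawn independently at each iteration. Here $\bar c:=1-\frac12(1-c)(1+\beta)>\frac12(1-\beta)$.
\end{itemize}
Under each rule, $h\leq1/L\leq C/n$.

\begin{definition}\label{de:stall}
A \emph{run} is a sequence $U_{k+1}=U_k+\alpha_kD_k$ with $U_0$ of full rank.
It ends if an iterate loses rank.
Let $X_{\infty}$ be the last matrix $X_k$ of a finite run, or the limit of $X_k$ for an infinite run.
The run \emph{stalls above} $\theta>0$ if $X_{\infty}$ exists, $\nabla f(X_{\infty})\succ0$, and $\lambda_1(X_k)\geq\theta$ for all $k$.
\end{definition}

For such a run, $\norm{X_k-\Xs}\geq\theta-1$ for all $k$.
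Moreover, $\norm{\nabla\Phi(U_k)}_F^2=4\tr(G_kX_kG_k)$ has a positive limit or last value, so no factor of $X_{\infty}$ is stationary.
Continuing a finite run by \eqref{eq:dir} would not restore the rank, because $Uy=0$ implies $Dy=0$.

\section{Stalling from distant starting points}\label{sec:stall}

\subsection{The effect of one step}
Up to an error caused by $\Xs$, a step acts on each eigenvalue separately, through the map
\begin{equation}\label{eq:psi}
\psi(\lambda):=\frac{\big(\lambda-\frac h2(\lambda+z)\big)^2}{\lambda}=\big(1-\tfrac h2\big)^2\lambda-\big(1-\tfrac h2\big)hz+\frac{h^2z^2}{4\lambda}.
\end{equation}
This map satisfies
\begin{equation}\label{eq:psidiff}
\psi(\lambda)-\psi(\lambda')=(\lambda-\lambda')\Big[\big(1-\tfrac h2\big)^2-\frac{h^2z^2}{4\lambda\lambda'}\Big].
\end{equation}
The next two lemmas are proved in Appendices \ref{ap:spectral} and \ref{ap:far}.

\begin{lemma}\label{le:spectral}
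Let $U$ have full rank and $0<h\leq1$.
The $r$ largest eigenvalues of $X(h)$ differ from the numbers $\psi(\lambda_1),\dots,\psi(\lambda_r)$, arranged in decreasing order, by at most $h\omega\big(2+h(|z|+1)/\lambda_r\big)$.
\end{lemma}

\begin{lemma}\label{le:far}
Let $U$ have full rank and $T\geq M_0:=2+2/\gamma$. Put $h^{\circ}:=\Delta/\ip{G,N}$.
\begin{itemize}
\item[$\mathrm{(a)}$] We have $\frac{\gamma}{2}T\,\Id\preceq G\preceq(1+\gamma)T\,\Id$, $f(X)\asymp\Delta\asymp T^2$, and $h^{\circ}\asymp\lambda_r/T$.
\item[$\mathrm{(b)}$] For all $h>0$, $\varrho(h)\leq1-h/h^{\circ}$.
If $h\leq\min\{1,h^{\circ}\}$, then $\varrho(h)\geq1-h/h^{\circ}-Ch$, $\norm{X(h)-X}\leq ChT$, and the error in Lemma \ref{le:spectral} is at most $Ch$.
\item[$\mathrm{(c)}$] Fix $\epsilon>0$. For large $n$, each of the four rules gives
\[
0<h\leq h^{\circ},\qquad 0\leq\varrho(h)\leq1,\qquad \E[h\varrho(h)]\geq(\bar c-\epsilon)\,\E[h],
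\]
where the expectation is over $\xi$ and matters only for $\mathrm{(R)}$.
Rules $\mathrm{(B)}$, $\mathrm{(E)}$ and $\mathrm{(R)}$ also give $h\geq\min\{1/L,h^{\circ}\}/C$.
\end{itemize}
\end{lemma}

These estimates require no lower bound on $\lambda_r$.

\subsection{The lower bound}
In Appendix \ref{ap:stall} we show that a truncated form of the gap $\lambda_1-\lambda_2$ decays more slowly than $f^{p/2}$ for some $p<1$.
Since the gap is at most $C\sqrt f$, the objective cannot become small.

\begin{theorem}\label{th:stall}
Under Assumption \ref{as:A1}, consider one of the four rules with $\bar c>c_*$, and fix $p\in(c_*/\bar c,1)$.
There is a constant $C$ such that the following holds for large $n$.
If $U_0$ has full rank and
\[
\Gamma:=\lambda_1(X_0)\Big(1-\frac{\lambda_2(X_0)}{\lambda_1(X_0)}\Big)^{1/(1-p)}\geq C,
\]
then the run stalls above $\Gamma/C$, and $\sum_k\alpha_k<\infty$.
Under $\mathrm{(B)}$, $\mathrm{(E)}$ and $\mathrm{(R)}$, in addition, $\operatorname{rank}X_{\infty}<r$.
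These conclusions hold for every run under $\mathrm{(A)}$, $\mathrm{(B)}$ and $\mathrm{(E)}$, and with probability at least $1-e^{-n/C}$ under $\mathrm{(R)}$.
\end{theorem}

Almost every $U_0$ has $\Gamma>0$, and replacing $U_0$ by $tU_0$ multiplies $\Gamma$ by $t^2$.
Hence the theorem applies to all distant points of almost every ray.
For fixed large $n$, the proportion of the ball $\{\norm{U_0}_F\leq t\}$ to which it applies tends to one as $t\to\infty$.
For $\gamma=\frac12$, it covers exact linesearch when $r\geq11$, and backtracking with $c=\frac14$ when $r\geq29$.
It covers randomized backtracking with $\beta=\frac12$ and any $c$ when $r\geq28$.

\begin{remark}\label{re:source}
The test printed in \cite{TD} asks for a decrease of $\frac12c_1\alpha\norm{\nabla\Phi(U)}_F^2$ with a fixed $c_1>0$.
By Lemma \ref{le:far}, for $T\geq M_0$ this is at least $\frac12c_1\alpha\gamma^2T^3$, whereas the actual decrease is at most $C\alpha T^2$.
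For large $T$, that test accepts no step.
Theorem \ref{th:stall} shows that passing to the scale-invariant test \eqref{eq:armijo} does not make \eqref{eq:rank} redundant.
The theorem also applies to the nonsymmetric scheme of \cite[Section 3]{TD} with these rules and $V_0=U_0$, since its two factors then remain equal and follow \eqref{eq:dir}.
\end{remark}

\subsection{Optimality of the constant}
For rule (A), the constant $c_*$ in Theorem \ref{th:stall} cannot be lowered.
The proof is in Appendix \ref{ap:sharp}.

\begin{theorem}\label{th:sharp}
Under Assumption \ref{as:A1}, let $0<c<c_*$.
There are $\epsilon,M>0$ such that, for large $n$ and every $U_0$ of full rank with $\lambda_2(X_0)\leq\epsilon\lambda_1(X_0)$, some run under $\mathrm{(A)}$ keeps full rank and reaches $T_k<M$ after finitely many steps.
\end{theorem}

\section{The critical scale for Gaussian starting points}\label{sec:gauss}

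Let $U_0$ have independent $\mathcal{N}(0,\tau/(nr))$ entries, where $\tau=\tau_n\geq1$. Thus $\E\norm{U_0}_F^2=\tau$. Put
\[
\kappa:=\frac12+\frac{1}{2r\gamma},\qquad \Theta:=\frac{\tau}{n^{\kappa}} .
\]
The three lemmas of this section are proved in Appendices \ref{ap:full}--\ref{ap:region}.

\subsection{The initial phase}
While $X$ is well conditioned and not small, the linesearch is inactive.

\begin{lemma}\label{le:full}
Fix $\eta_0>0$, and let $\lambda_r\geq\eta_0(1+T)$.
For large $n$, rules $\mathrm{(B)}$ and $\mathrm{(E)}$ give $\alpha=1$, and rule $\mathrm{(R)}$ gives $\alpha=\xi$.
Moreover, $\tr N\leq C(1+T)$, and every step with $\alpha\in(0,1]$ keeps full rank and satisfies
\[
f(X_+)\leq f(X)-\tfrac12h\Delta,\qquad \norm{X_+-X}\leq Ch(1+T),\qquad \omega_+\leq(1+2h/\lambda_r)\,\omega .
\]
\end{lemma}

For a large fixed $K$, a Gaussian start satisfies with probability close to one
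\begin{equation}\label{eq:init}
\frac{\tau}{2}\leq T\leq2\tau,\qquad \frac{\tau}{K\sqrt n}\leq\lambda_1-\lambda_2\leq\lambda_1-\lambda_r\leq\frac{K\tau}{\sqrt n},\qquad \omega\leq\frac{K}{\sqrt n}.
\end{equation}
Let $k_1\leq\infty$ be the first index at which $T<1$ or $\lambda_r<\lambda_1/2$, and let $t_k:=\sum_{j<k}h_j$.
Until $k_1$, the trace decays like $e^{-qt_k}$, but the gaps decay only like $e^{-t_k}$.
The difference between these rates produces the exponent $\kappa$.

\begin{lemma}\label{le:phase}
Fix $K$, and let $U_0$ satisfy \eqref{eq:init}.
For large $n$, any step-sizes in $(0,1]$ and every finite $k\leq k_1$, the iterate $U_k$ has full rank, $T_k\geq\frac12$, $t_k\leq C\log n$, and
\begin{equation}\label{eq:phase}
\frac{w_k}{C}-\frac{C}{\sqrt n}\leq\lambda_1(X_k)-\lambda_2(X_k)\leq\lambda_1(X_k)-\lambda_r(X_k)\leq Cw_k+\frac{C}{\sqrt n},
\end{equation}
where $w_k:=\Theta^{1-1/q}\,T_k^{1/q}$.
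\end{lemma}

\subsection{A region in which the rank condition holds}
Put $\eta:=\mu/(4q)$ and $\eta':=\gamma\eta/(1+\gamma)$, and define
\[
m:=1-(\lambda_1+\dots+\lambda_{r-1}),\qquad \Oc:=\{U:\ m>\eta,\ \lambda_r>\eta'\}.
\]
Let $F_{\alpha}(U):=U+\alpha D$, defined on the matrices of full rank.

\begin{lemma}\label{le:region}
For large $n$, the following statements hold.
\begin{itemize}
\item[$\mathrm{(a)}$] On $\Oc$, rules $\mathrm{(B)}$ and $\mathrm{(E)}$ give $\alpha=1$, and $F_1(\Oc)\subseteq\Oc$.
\item[$\mathrm{(b)}$] For each $\alpha\in(0,1]$, the preimage under $F_{\alpha}$ of a Lebesgue null set is null.
\item[$\mathrm{(c)}$] For almost every $U_0\in\Oc$, the iterates of $F_1$ satisfy $X_k\to\Xs$.
\end{itemize}
\end{lemma}

Since backtracking uses countably many step-sizes, part (b) also shows that its run is infinite for almost every $U_0\in\R^{n\times r}$.

\subsection{The threshold}
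We can now state the main result, whose proof is in Appendix \ref{ap:threshold}.

\begin{theorem}\label{th:threshold}
Under Assumption \ref{as:A1}, let $U_0$ be Gaussian as above, and let $n\to\infty$.
\begin{itemize}
\item[$\mathrm{(a)}$] Let $\Theta\to0$, and use rule $\mathrm{(E)}$, or rule $\mathrm{(B)}$ with any fixed $c,\beta\in(0,1)$.
With probability tending to one, all step-sizes equal one, \eqref{eq:rank} holds, and $U_kU_k^{\top}\to\Xs$.
\item[$\mathrm{(b)}$] Let $\Theta\to\infty$, and use any of the four rules with $\bar c>c_*$.
For each $\varepsilon>0$ there is a constant $C$ such that, for all sufficiently large $n$, with probability at least $1-\varepsilon$, the run stalls above $\Theta/C$ and, under $\mathrm{(B)}$, $\mathrm{(E)}$ and $\mathrm{(R)}$, satisfies $\operatorname{rank}X_{\infty}<r$.
\end{itemize}
\end{theorem}

For example, take $\gamma=\frac12$, $r\geq11$ and exact linesearch.
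With $\mathcal{N}(0,1/n)$ entries, the method recovers $\Xs$ with probability tending to one.
With $\mathcal{N}(0,1)$ entries, it stalls with an error of order at least $n^{1/2-1/r}$ in probability, although $\norm{\Xs}_F\leq1$.

\section{Arbitrary Gauss-Newton directions and finitely many measurements}\label{sec:finite}

The solution of \eqref{eq:sub} is not unique: one may add $U\Omega$ for any skew-symmetric $\Omega$ \cite[Remark 3.1]{TD}.
One might hope to repair the method by choosing another solution, such as the one of minimum norm, or by allowing $\alpha>1$.
The next theorem, proved in Appendix \ref{ap:any}, describes starts from which neither change helps.
It does not use Assumption \ref{as:A1}.

\begin{theorem}\label{th:any}
Let $r\geq2$, $c\in(0,1)$ and $\nu,b>0$.
Suppose that $f$ in \eqref{eq:prob} satisfies
\begin{equation}\label{eq:pos}
\nabla f(X)\succeq\nu\lambda_1(X)\,\Id\qquad\text{whenever }X\succeq0\text{ and }\lambda_1(X)\geq b .
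\end{equation}
Consider a run in which each $D_k$ is any solution of \eqref{eq:sub} or the scaled gradient direction, and each $\alpha_k>0$ satisfies \eqref{eq:armijo}.
If, for some $\theta\geq b$,
\[
\lambda_1(X_0)^2-\frac{f(X_0)}{c\,\nu\sqrt{r-1}}\geq\theta^2,
\]
then the run stalls above $\theta$.
\end{theorem}

Condition \eqref{eq:pos} is one-sided, so it holds for rank-one measurements without a restricted isometry property.
We verify it in Appendix \ref{ap:finite}.

\begin{corollary}\label{co:finite}
There is an absolute constant $C_0$ with the following property.
Fix $c\in(0,1)$, and let $l\geq C_0n$ and $1+9/c^2\leq r\leq n$.
Let $\Xs\succeq0$ be deterministic with trace one, and let
\[
f(X)=\frac{1}{2l}\sum_{i=1}^{l}\big(a_i^{\top}(X-\Xs)a_i\big)^2,\qquad a_1,\dots,a_l\ \text{independent }\mathcal{N}(0,\Id_n).
\]
Let the entries of $U_0$ be uniform on $[0,1]$, independent of each other and of the $a_i$.
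With probability tending to one as $n\to\infty$, every run from $U_0$ of the kind in Theorem \ref{th:any} stalls above $nr/16$.
\end{corollary}

\section{Conclusions}\label{sec:conclude}

For the symmetric extended GN method, the rank condition \eqref{eq:rank} cannot be replaced by randomness of the start, even when the problem has zero residual and no spurious local minima.
On the model \eqref{eq:model}, we have found the Armijo constant above which no admissible step-sizes avoid stalling from almost every distant start.
For backtracking and exact linesearch with $\bar c>c_*$, we have also found the order of the initialization scale that separates recovery from failure.
The positive half of that result gives a simple remedy on this model: normalize a Gaussian start so that $\E\norm{U_0}_F^2=\tr\Xs$.

Our lower bounds do not cover deterministic backtracking with $c\leq c_*$, the nonsymmetric method with independent factors, or GN methods that keep $\Ac$ inside the subproblem.
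Whether Theorem \ref{th:threshold} persists with $O(nr)$ measurements also remains open.

\appendix
\section{The proofs of the technical results}

For the model \eqref{eq:model} and symmetric $Y$, put $\norm{Y}_{\Ac}^2:=\norm{Y}_F^2+\gamma(\tr Y)^2\leq(1+\gamma)\norm{Y}_*^2$.
Since $f$ is quadratic, \eqref{eq:Xh} gives the exact expansion
\begin{equation}\label{eq:quartic}
f(X(h))=f(X)-h\Delta+h^2\ip{G,N}+\tfrac12h^2\norm{W-hN}_{\Ac}^2 .
\end{equation}

\subsection{The proof of Lemma \ref{le:saddle}: Stationary points}\label{ap:saddle}
Let $s:=\operatorname{rank}U$.
The equation $GP=0$ reads $\Xs P=X+zP$.
The right side is symmetric, so $P$ commutes with $\Xs$.
Taking traces gives $(1+s\gamma)(T-1)=\tr(\Xs P)-1$.
If $\tr(\Xs P)=1$, then $\Xs P=\Xs$ and $z=0$, so $X=\Xs$.
Hence $\tr(\Xs P)<1$ and $z<0$, and there is a unit vector $v$ with $Pv=0$ and $\Xs v=\mu'v$ for some $\mu'>0$.

For $Y=vy^{\top}$ we have $U^{\top}Y=0$, and therefore
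\[
\tfrac12\nabla^2\Phi(U)[Y]=(YU^{\top}+UY^{\top})U+2\gamma\ip{U,Y}U+GY=YU^{\top}U+(z-\mu')Y .
\]
If $s<r$, a nonzero $y\in\ker U$ gives the eigenvalue $2(z-\mu')<0$.
If $s=r$, then $X+zP=\Xs P$ has rank less than $r$, because $\Xs P^{\perp}\neq0$.
Thus $\lambda':=-z$ is an eigenvalue of $U^{\top}U$, and we take $y$ to be a corresponding eigenvector.
\Eproof

\subsection{The proof of Lemma \ref{le:spectral}: The eigenvalue map}\label{ap:spectral}
Since $X(U^{\dagger})^{\top}=U$, we can write $U(h)=\widehat U+hY$ with
\[
\widehat U:=\big(1-\tfrac h2\big)U-\tfrac{hz}{2}(U^{\dagger})^{\top},\qquad Y:=J\Xs(U^{\dagger})^{\top}.
\]
Then $\widehat U\widehat U^{\top}=\sum_{i\leq r}\psi(\lambda_i)u_iu_i^{\top}$ with $\psi(\lambda_i)\geq0$, and
\[
Y\widehat U^{\top}=J\Xs\big[\big(1-\tfrac h2\big)P-\tfrac{hz}{2}X^{\dagger}\big],\qquad YY^{\top}=J\Xs X^{\dagger}\Xs J .
\]
Using $\norm{\Xs P}\leq\norm{\Xs^{1/2}P}_F=\omega\leq1$, we obtain
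\[
\norm{X(h)-\widehat U\widehat U^{\top}}\leq2h\omega\Big(1+\frac{h|z|}{2\lambda_r}\Big)+\frac{h^2\omega}{\lambda_r}.
\]
Weyl's inequality completes the proof.
\Eproof

\subsection{The proof of Lemma \ref{le:far}: The linesearch at distant points}\label{ap:far}
(a) We have $(z-1)\Id\preceq G\preceq(T+z)\Id$ and $z-1\geq\gamma T/2$.
This gives the bounds on $G$, and \eqref{eq:basic} gives $\Delta\asymp T^2$.
Also $\gamma T^2/8\leq f(X)\leq CT^2$.
Finally, $\tr N=\sum_{i\leq r}\norm{JGu_i}^2/\lambda_i\asymp T^2/\lambda_r$, so $\ip{G,N}\asymp T^3/\lambda_r$.

(b) By \eqref{eq:quartic},
\[
\varrho(h)=1-\frac{h}{h^{\circ}}-\frac{h}{2\Delta}\norm{W-hN}_{\Ac}^2 .
\]
If $h\leq h^{\circ}$, then $hT/\lambda_r\leq C$, and \eqref{eq:basic} gives $\norm{W-hN}_*\leq CT$.
All claims in (b) follow.

(c) Choose $\delta=C/n$ such that $\varrho(h)\geq1-h/h^{\circ}-\delta$ for $h\leq\min\{1/L,h^{\circ}\}$.
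Every rule is monotone, so (b) gives $h\leq h^{\circ}$ and $0\leq\varrho(h)\leq1$ whenever $h>0$.
Put
\[
b_1:=\min\{1/L,(1-c-\delta)h^{\circ}\},\qquad b_2:=\min\{1/L,(1-c)h^{\circ}\}.
\]
A trial value $h\leq1/L$ passes \eqref{eq:armijo} if $h\leq b_1$ and fails if $h>b_2$.
Hence (B) and (R) give $h\geq\beta b_1$.
For (A) and (B), $\varrho(h)\geq\bar c$ by definition.

For (R), the largest trial value not exceeding $b_j$ has the law of $b_j\xi$, for $j=1,2$.
The accepted value lies between these two values.
Since $\E\xi^2/\E\xi=(1+\beta)/2$, we get
\[
\frac{\E[h^2]}{\E[h]}\leq\frac{1+\beta}{2}\cdot\frac{b_2^2}{b_1}\leq\Big(\frac{(1+\beta)(1-c)}{2}+C\delta\Big)h^{\circ}.
\]
Thus $\E[h\varrho(h)]\geq(1-\delta)\E[h]-\E[h^2]/h^{\circ}\geq(\bar c-C\delta)\E[h]$.

For (E), compare the minimizer $h$ with $\bar h:=\min\{1/L,h^{\circ}/2\}$.
This gives $h>0$ and $h\varrho(h)\geq\bar h(\frac12-\delta)$, so $h\geq\bar h/4$.
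If $h\leq\bar h$, then $\varrho(h)\geq\frac12-\delta$.
Otherwise $\bar h=h^{\circ}/2$, and $x:=h/h^{\circ}$ satisfies $x(1-x)\geq\frac14-\frac{\delta}{2}$.
Then $x\leq\frac12+\sqrt{\delta}$, and $\varrho(h)\geq(\frac12-\delta)/(1+2\sqrt{\delta})$.
\Eproof

\subsection{The proof of Theorem \ref{th:stall}: Stalling}\label{ap:stall}
Since $p\bar c>c_*$, we can fix $0<\epsilon<\min\{\frac14,\bar c\}$ so small that
\[
\nu_1:=1+\gamma+(3r\gamma+1)\epsilon\quad\text{and}\quad\nu_2:=\frac{1+\gamma}{c_*}-\epsilon
\qquad\text{satisfy}\qquad p(\bar c-\epsilon)\nu_2>\nu_1 .
\]
Define the truncated gap
\[
g:=\min\{\lambda_1-\lambda_2,\ (1-2\epsilon)\lambda_1\}.
\]
In Steps 1 and 2, $U$ has full rank and $g\geq M$, where $M\geq2M_0$ is a large constant.
Then $T\geq M$, and the step satisfies $h\leq\min\{h^{\circ},1/L\}$.

\smallskip
\emph{Step 1: The decay of $f$.}
Since $\norm{PGP-X-\gamma TP}_F\leq C$, we have
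\begin{equation}\label{eq:Dlow}
\Delta\geq\norm{X}_F^2+(2\gamma+r\gamma^2)T^2-CT .
\end{equation}
Also $2f(X)\leq\norm{X}_F^2+\gamma T^2+1$.
The function $x\mapsto(x+2\gamma+r\gamma^2)/(x+\gamma)$ decreases on $[0,1]$ and equals $(1+\gamma)/c_*$ at $x=1$.
Taking $x=\norm{X}_F^2/T^2$, we get $\Delta\geq2\nu_2f(X)$ for large $M$.
Hence
\begin{equation}\label{eq:fdecay}
f(X_+)=f(X)-h\varrho\Delta\leq e^{-2\nu_2h\varrho}f(X).
\end{equation}

\smallskip
\emph{Step 2: The decay of $g$.}
We claim that, for large $M$ and $n$,
\begin{equation}\label{eq:gdecay}
g_+\geq\big(1-(\nu_1-\epsilon)h\big)g\geq e^{-\nu_1h}g .
\end{equation}
The second inequality holds because $h\leq C/n$.
For the first, we bound both terms of the minimum that defines $g_+$.

By \eqref{eq:top}, $\lambda_1(X_+)\geq\lambda_1-h(\lambda_1+\gamma T)$.
If $\lambda_2\leq3\epsilon\lambda_1$, then $T\leq(1+3r\epsilon)\lambda_1$, and so $(1-2\epsilon)\lambda_1(X_+)\geq(1-(\nu_1-\epsilon)h)g$.
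If $\lambda_2>3\epsilon\lambda_1$, then
\[
(1-2\epsilon)\lambda_1(X_+)\geq(1-2\epsilon)(1-qh)\lambda_1\geq(1-3\epsilon)\lambda_1\geq g .
\]

Next let $2\leq i\leq r$, and recall that $0\leq z\leq r\gamma\lambda_1$.
If $\lambda_i\geq\epsilon\lambda_1$, then \eqref{eq:psidiff} gives $\psi(\lambda_1)-\psi(\lambda_i)\geq(1-h-Ch^2)g$.
If $\lambda_i<\epsilon\lambda_1$, we use $hz/\lambda_i\leq h^{\circ}z/\lambda_r\leq C$ in \eqref{eq:psidiff} and get
\[
\psi(\lambda_1)-\psi(\lambda_i)\geq(1-\epsilon)(1-Ch)\lambda_1\geq(1-2\epsilon)\lambda_1\geq g .
\]
In particular, $\psi(\lambda_1)$ is the largest of the numbers $\psi(\lambda_i)$.
Lemmas \ref{le:spectral} and \ref{le:far}(b) now yield
\[
\lambda_1(X_+)-\lambda_2(X_+)\geq(1-h-Ch^2)g-Ch\geq\big(1-(1+\gamma)h\big)g,
\]
as soon as $Ch+C/M\leq\gamma$.
This proves \eqref{eq:gdecay}.

\smallskip
\emph{Step 3: The potential.}
Let $V:=g/f(X)^{p/2}$ and $\zeta_k:=h_k(p\nu_2\varrho_k-\nu_1)$.
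If $g_k\geq M$ and a step is taken, then \eqref{eq:fdecay} and \eqref{eq:gdecay} give $g_{k+1}\geq M_0$ and $V_{k+1}\geq e^{\zeta_k}V_k$.

At the start, $g_0\geq\frac12(\lambda_1-\lambda_2)\geq\Gamma/2$.
For $\Gamma\geq2M$, Lemma \ref{le:far}(a) gives $f(X_0)\leq C\lambda_1^2$, so $V_0\geq\Gamma^{1-p}/C$.
At any point with $g\geq M_0$ we have $f(X)\geq\gamma g^2/8$, so $V\leq Cg^{1-p}$.
Hence there is $C_1\geq2$ such that $g_k\geq M_0$ and $V_k\geq V_0/e$ together imply $g_k\geq\Gamma/C_1$.

Assume $\Gamma\geq C_1M$.
Put $h_k=\zeta_k=0$ after the end of a finite run, and let $k_*\leq\infty$ be the first $k$ with $\sum_{j<k}\zeta_j\leq-1$.
By induction, every iterate with index $k<k_*$ satisfies $g_k\geq\Gamma/C_1\geq M$.

Under (A), (B) and (E), Lemma \ref{le:far}(c) gives $\zeta_k\geq0$, so $k_*=\infty$.
Under (R), let $\E_k$ denote expectation conditional on the past.
For $k<k_*$ we have $|\zeta_k|\leq Ch_k\leq C/n$ and $\E_k\zeta_k\geq\E_kh_k/C$.
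Take $s=n/C_2$ with $C_2$ large.
Since $e^{-x}\leq1-x+x^2$ for $|x|\leq1$,
\[
\E_ke^{-s\zeta_k}\leq1-\frac{s}{C}\,\E_kh_k+\frac{Cs^2}{n}\,\E_kh_k\leq1 .
\]
Thus $\exp(-s\sum_{j<\min\{k,k_*\}}\zeta_j)$ is a nonnegative supermartingale.
Its maximal inequality gives $\mathbb{P}(k_*<\infty)\leq e^{-s}$.

\smallskip
\emph{Step 4: The limit.}
For $k<k_*$ we have $\Delta_k\geq1/C$.
Summing the decreases of $f$ and using Lemma \ref{le:far}(c), we obtain $\E\sum_{k<k_*}h_k\leq Cf(X_0)$.
So $\sum_kh_k<\infty$ when $k_*=\infty$, almost surely in the case of (R).
The traces $T_k$ are bounded because $f$ decreases.
By Lemma \ref{le:far}(b), $X_{\infty}$ exists.
Its trace is at least $M_0$, so $\nabla f(X_{\infty})\succ0$.
Also $\lambda_1(X_k)\geq g_k\geq\Gamma/C_1$ for all $k$.

A finite run has $\operatorname{rank}X_{\infty}<r$ by definition.
For an infinite run under (B), (E) or (R), we have $h_k\to0$ and $h_k\geq\min\{1/L,h_k^{\circ}\}/C$.
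Hence $h_k^{\circ}\to0$, and Lemma \ref{le:far}(a) gives $\lambda_r(X_k)\to0$.
\Eproof

\subsection{The proof of Theorem \ref{th:sharp}: Escape below $c_*$}\label{ap:sharp}
Fix $c'\in(c,c_*)$.
Since $(1-c_*)(1+2\gamma+r\gamma^2)=(r-1)\gamma^2$, we can fix $\epsilon\in(0,\frac12)$ with
\begin{equation}\label{eq:epschoice}
(1-c')\big((1+r\epsilon)^{-2}+2\gamma+r\gamma^2\big)>(r-1)\gamma^2 .
\end{equation}
Let $M\geq M_0$ be large.
While $T\geq M$, choose the step as follows.
If $\varrho\geq c'$ on $(0,1/L]$, take $h\in[1/(2L),1/L]$.
Otherwise, since $\varrho$ is continuous and $\varrho(0+)=1$, there is an open interval in $(0,1/L)$ on which $c<\varrho<c'$, and we take $h$ in it.
In both cases, avoid the finitely many zeros of the nonzero polynomial $\det(U(h)^{\top}U(h))$.
This defines a run of full rank under (A).

We first show that the inequality $\lambda_2\leq\epsilon\lambda_1$ is preserved.
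For $2\leq i\leq r$, \eqref{eq:psi} gives
\[
\epsilon\psi(\lambda_1)-\psi(\lambda_i)\geq\tfrac14(\epsilon\lambda_1-\lambda_i)+\tfrac14hz-\frac{h^2z^2}{4\lambda_i}.
\]
If $\lambda_i\geq\epsilon\lambda_1/2$, the subtracted term is at most $Ch^2z$.
Otherwise it is at most $Ch\lambda_1$, because $hz/\lambda_i\leq C$, and the first term absorbs it.
For large $n$, the right side is therefore at least $hz/8$.
For large $M$, this exceeds the errors $Ch$ from Lemma \ref{le:far}(b), which proves the claim.

Now suppose that $T_k\geq M$ for all $k$.
As in Step 4 above, $\sum_kh_k<\infty$ and $X_k$ converges.
In the rest of the proof, $o(1)$ refers to $k\to\infty$.
Since $h_k\to0$, eventually $\varrho_k<c'$.
Lemma \ref{le:far}(b) then gives
\begin{equation}\label{eq:active}
h\ip{G,N}=(h/h^{\circ})\Delta\geq(1-c'-o(1))\Delta .
\end{equation}
In particular, $h_k^{\circ}\to0$, so $s:=\operatorname{rank}X_{\infty}$ lies in $[1,r-1]$.
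The sum $\Sigma:=\sum_{s<i\leq r}\lambda_i$ is positive and tends to zero.

We have $|\psi(\lambda_i)-\lambda_i|\leq ChT\to0$.
So, for large $k$, the $r-s$ smallest numbers $\psi(\lambda_i)$ are those with $i>s$.
By \eqref{eq:psi} and Lemma \ref{le:far}(b), for large $k$,
\[
\frac{\Sigma_+-\Sigma}{h}\geq\frac{hz^2}{4}\sum_{s<i\leq r}\frac{1}{\lambda_i}-(r-1)z-C .
\]
In the sum $\ip{G,N}=\sum_{i\leq r}\lambda_i^{-1}(JGu_i)^{\top}G(JGu_i)$, the terms with $i\leq s$ stay bounded as $k\to\infty$.
For $i>s$ and large $k$, we have $Gu_i=zu_i+O(1)$ and $JGu_i=\frac z2u_i+O(1)$.
Therefore
\[
h\ip{G,N}\leq\Big(1+\frac CT\Big)\frac{hz^3}{4}\sum_{s<i\leq r}\frac{1}{\lambda_i}+o(1).
\]
Combining the last two displays with \eqref{eq:active}, we get, for large $k$,
\[
\frac{z(\Sigma_+-\Sigma)}{h}\geq(1-c')\Delta-(r-1)\gamma^2T^2-CT .
\]
Now use \eqref{eq:Dlow}, the bound $\norm{X}_F\geq\lambda_1\geq T/(1+r\epsilon)$, and \eqref{eq:epschoice}.
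They show that the right side is positive for large $M$.
Thus $\Sigma$ eventually increases, a contradiction.
\Eproof

\subsection{The proof of Lemma \ref{le:full}: Full steps}\label{ap:full}
We have $\norm{G}\leq(1+\gamma)(1+T)\leq C\lambda_r$.
By \eqref{eq:basic},
\[
\norm{W}_*+\tr N\leq C\sqrt{\Delta}\leq C(1+T),\qquad |\ip{G,N}|\leq C\Delta .
\]
This bounds $\tr N$ and $\norm{X_+-X}$, and shows that the rank is kept for large $n$.
Differentiating \eqref{eq:quartic} gives $|\frac{d}{dh}f(X(h))+\Delta|\leq Ch\Delta$ for $0\leq h\leq1$.
Since $1/L\leq C/n$, the claims on the step-sizes and on the decrease of $f$ follow.

Write $U=QR$, where $Q$ has orthonormal columns and $R$ is invertible.
Put $\Lambda:=Q^{\top}(X-\frac h2G)Q$, so that $\Lambda\succeq\frac12\lambda_r\Id$ for large $n$.
Since $P^{\perp}GQ=-P^{\perp}\Xs Q$, we have
\[
Y:=U_+R^{\top}\Lambda^{-1}=Q+\sigma hP^{\perp}\Xs Q\Lambda^{-1}.
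\]
The matrix $Y$ has the same range as $U_+$, and $Y^{\top}Y\succeq\Id$.
Hence $P_+\preceq YY^{\top}$, and
\[
\omega_+\leq\norm{\Xs^{1/2}Y}_F\leq\omega+h\,\norm{\Xs^{1/2}P^{\perp}\Xs^{1/2}}\;\omega\,\norm{\Lambda^{-1}}\leq(1+2h/\lambda_r)\,\omega .
\]
This is the last claim.
\Eproof

\subsection{The proof of Lemma \ref{le:phase}: The initial phase}\label{ap:phase}
Since $\kappa(1-1/q)=\frac12$, we have $w_k=\tau n^{-1/2}(T_k/\tau)^{1/q}$.
For $k=0$, the claims follow from \eqref{eq:init}.
So assume $k_1\geq1$.

Before $k_1$ we have $T\geq1$ and $\lambda_r\geq T/(2r)$, so Lemma \ref{le:full} applies with $\eta_0=1/(4r)$.
It gives full rank and $T_k\geq\frac12$ for $k\leq k_1$.
Put $S:=T-1+1/q$. For $T\geq1$ we have $T/q\leq S\leq T$.
Since $\tr W=\tr(PG)=qS-\omega^2$, we get, before $k_1$,
\begin{equation}\label{eq:Srec}
S_+=(1-qh)S+h\omega^2+h^2\tr N,\qquad 0\leq\tr N\leq CS .
\end{equation}

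We first bound $\omega$.
Let $1\leq k\leq k_1$, and suppose that $\omega_j\leq\frac12$ for all $j<k$.
Then \eqref{eq:Srec} gives $S_j/2\leq S_{j+1}\leq(1-qh_j/2)S_j$, and so $S_{j+1}^{-1}-S_j^{-1}\geq h_j/(2T_j)$.
Since $S_k\geq1/(2q)$, summation gives $\sum_{j<k}h_j/T_j\leq4q$.
Lemma \ref{le:full} then yields $\omega_k\leq e^{16rq}\omega_0\leq C/\sqrt n\leq\frac12$.
By induction, this holds for all $k\leq k_1$.

Hence \eqref{eq:Srec} becomes $S_+=(1-qh+O(h/n))S$.
For $k\leq k_1$ we have $S_k\geq1/(2q)$, so $T_k\asymp S_k$, and
\begin{equation}\label{eq:Tk}
T_k\asymp\tau\,e^{-(q+O(1/n))t_k}.
\end{equation}

Let $d_i:=\lambda_1-\lambda_i$ for $2\leq i\leq r$.
Before $k_1$, the bracket in \eqref{eq:psidiff} equals $1-h+O(h^2)$ on $[\lambda_r,\lambda_1]$.
So $\psi$ preserves the order of the eigenvalues, and Lemma \ref{le:spectral} gives
\[
d_{i,+}=(1-h+O(h^2))\,d_i+O(h/\sqrt n).
\]
Since $\sum_{j<k}h_j\prod_{j<j'<k}(1-h_{j'}/2)\leq2$, it follows that
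\begin{equation}\label{eq:dk}
d_{i,k}=d_{i,0}\,e^{-(1+O(1/n))t_k}+O(n^{-1/2}),\qquad d_{i,0}\asymp\tau n^{-1/2}.
\end{equation}
Because $d_{r,k}\leq T_k$ and $T_k\geq\frac12$, \eqref{eq:Tk} and \eqref{eq:dk} imply $e^{(q-1-C/n)t_k}\leq C\sqrt n$.
Thus $t_k\leq C\log n$, and the factors $e^{O(t_k/n)}$ are bounded above and below.
Substituting $e^{-t_k}\asymp(T_k/\tau)^{1/q}$ into \eqref{eq:dk} proves \eqref{eq:phase}.
\Eproof

\subsection{The proof of Lemma \ref{le:region}: Convergence in the invariant region}\label{ap:region}
(a) On $\Oc$ we have $\lambda_r\leq\lambda_1+\dots+\lambda_{r-1}<1$, so $T<2$.
Lemma \ref{le:full} applies with $\eta_0=\eta'/3$ and gives $h=1/L$.

We bound $\lambda_r$ by compressing to the range of $U$, as is done for the identity operator in \cite[Lemma 2.7]{HLZ2}.
Let $Q$ be an orthonormal basis of that range, and let $H:=Q^{\top}\Xs Q\succeq0$.
By the Courant--Fischer theorem and \eqref{eq:Xh},
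\[
\lambda_r(X_+)\geq\lambda_{\min}\big(Q^{\top}(X-hG)Q\big)\geq(1-h)\lambda_r+h\lambda_{\min}(H)+h\gamma(1-T).
\]
Taking the trace in \eqref{eq:Xh} gives
\[
1-T_+\geq1-T+h\big(T-\tr H-r\gamma(1-T)\big)-Ch^2 .
\]
We add these inequalities and use $m=1-T+\lambda_r$:
\[
m_+\geq m+h\big(1-\tr H+\lambda_{\min}(H)-m-(r-1)\gamma(1-T)\big)-Ch^2 .
\]
By interlacing, $\tr H-\lambda_{\min}(H)\leq\sum_{i<r}\lambda_i(\Xs)\leq1-\mu$.
Also $1-T=m-\lambda_r\leq m$ and $m>0$.
For large $n$ we conclude that
\begin{equation}\label{eq:inv}
m_+\geq(1-qh)m+\tfrac12h\mu,\qquad \lambda_r(X_+)\geq\big(1-(1+\gamma)h\big)\lambda_r+h\gamma m .
\end{equation}
By the choice of $\eta$ and $\eta'$, this gives $m_+>\eta$ and $\lambda_r(X_+)>\eta'$.

(b) On $\Oc$, the matrices $J$, $G$ and $(U^{\dagger})^{\top}$ have spectral norm at most $C$.
Their derivatives in a direction $Y$ have spectral norm at most $C\norm{Y}_F$.
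Their product has $r$ columns, so $\norm{F_{\alpha}'(U)[Y]-Y}_F\leq(C/n)\norm{Y}_F$.
For large $n$, the derivative $F_{\alpha}'$ is therefore invertible on the nonempty open set $\Oc$.

The function $\det F_{\alpha}'$ is real analytic on the set of matrices of full rank, which is connected for $n>r$.
Its zero set is thus null.
Outside that set $F_{\alpha}$ is a local diffeomorphism, and (b) follows.

(c) We use two published results.
\begin{itemize}
\item[(i)] \cite[Theorem 3.2]{AMA}: Let $\Phi$ be real analytic and $\{U_k\}$ bounded.
Suppose that $\Phi(U_k)-\Phi(U_{k+1})\geq s\norm{\nabla\Phi(U_k)}_F\norm{U_{k+1}-U_k}_F$ for some $s>0$ and all $k$, and that $\Phi(U_{k+1})=\Phi(U_k)$ implies $U_{k+1}=U_k$.
Then $U_k$ converges.
\item[(ii)] \cite[Theorem 2]{Lee}: Let $F$ be a $C^1$ map of a manifold into itself with everywhere invertible derivative.
Call a fixed point unstable if $F'$ has an eigenvalue of modulus greater than one there.
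The points whose orbits converge to an unstable fixed point form a null set.
\end{itemize}
On $\Oc$ we have
\[
\Phi(U)-\Phi(U_+)\geq\tfrac12h\Delta,\qquad \norm{\nabla\Phi(U)}_F\leq C\sqrt{\Delta},\qquad \norm{U_+-U}_F=h\sqrt{\tr N}\leq Ch\sqrt{\Delta}.
\]
By (i), $U_k$ converges to some $\bar U$.
Since $\Delta_k\to0$, the point $\bar U$ is stationary.
Passing to the limit in \eqref{eq:inv} gives $m\geq2\eta$ and $\lambda_r\geq2\eta'$ at $\bar U$.
So $\bar U$ is a fixed point of $F_1$ in $\Oc$.

Suppose that $\bar U\bar U^{\top}\neq\Xs$, and take $Y$ from Lemma \ref{le:saddle}.
Since $F_1(U)=U-\frac{1}{2L}J\nabla\Phi(U)(U^{\top}U)^{-1}$ and $\nabla\Phi(\bar U)=0$, we have
\[
F_1'(\bar U)[Y]=\Big(1+\frac{\sigma\mu'}{L\lambda'}\Big)Y .
\]
Thus $\bar U$ is unstable, and (ii) applied to $F_1:\Oc\to\Oc$ proves (c).
\Eproof

\subsection{The proof of Theorem \ref{th:threshold}: The threshold}\label{ap:threshold}
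Write $U_0=\sqrt{\tau/(nr)}\,\Xi$, where $\Xi$ has standard normal entries.
By the central limit theorem, $n^{-1/2}(\Xi^{\top}\Xi-n\Id_r)$ converges in law to a symmetric Gaussian matrix with a density.
The eigenvalues of that matrix are almost surely distinct.
Also $T_0/\tau\to1$ in probability, and $\E\omega_0^2=r/n$ by rotation invariance.
Given $\varepsilon>0$, we can therefore fix $K$ such that \eqref{eq:init} has probability at least $1-\varepsilon/2$ for large $n$.
We work on this event.

Under (B), (E) and (R), Lemma \ref{le:full} gives $\alpha_k\geq\beta$ for $k<k_1$.
Since $t_k\leq C\log n$, the index $k_1$ is finite for these rules.

(a) As $\Theta\to0$ and $T_{k_1}\geq\frac12$, \eqref{eq:phase} gives $\lambda_1-\lambda_r=o(T)$ at the index $k_1$.
Hence $\lambda_r\geq\lambda_1/2$ there, and the definition of $k_1$ forces $T<1$.
Then $m>\lambda_r\geq1/(4r)\geq\eta>\eta'$, because $\mu\leq1/r$.
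So $U_{k_1}\in\Oc$.
By Lemmas \ref{le:full} and \ref{le:region}(a), all steps of the run are full and \eqref{eq:rank} holds.

Let $\mathcal{Z}\subset\Oc$ be the exceptional null set of Lemma \ref{le:region}(c).
By Lemma \ref{le:region}(b), the set $\bigcup_{k\geq0}F_1^{-k}(\mathcal{Z})$ is null, so $U_0$ almost surely avoids it.
Hence $X_k\to\Xs$.
Since $\varepsilon$ is arbitrary, (a) follows.

(b) As $\Theta\to\infty$ and $T_k\geq\frac12$, we have $w_k\to\infty$ uniformly in $k\leq k_1$.
The terms $C/\sqrt n$ in \eqref{eq:phase} can therefore be absorbed, and
\[
\lambda_1(X_k)-\lambda_2(X_k)\asymp\lambda_1(X_k)-\lambda_r(X_k)\asymp w_k .
\]
In particular, $w_k\leq CT_k$.
This gives $T_k\geq\Theta/C$, and so $\lambda_1(X_k)\geq\Theta/C$, for all $k\leq k_1$.

If $k_1=\infty$, which is possible only under (A), then $\sum_kh_k<\infty$.
By Lemma \ref{le:far}, the run stalls above $\Theta/C$.
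If $k_1<\infty$, then $T>1$ at that index, so $\lambda_r<\lambda_1/2$ there.
It follows that $\lambda_1-\lambda_2\geq\lambda_1/C$, and the quantity $\Gamma$ of $U_{k_1}$ is at least $\Theta/C$.
Theorem \ref{th:stall}, applied from $U_{k_1}$, completes the proof.
Under (R), its failure probability $e^{-n/C}$ is at most $\varepsilon/2$ for large $n$.
\Eproof

\subsection{The proof of Theorem \ref{th:any}: Arbitrary directions}\label{ap:any}
The matrices $UD^{\top}+DU^{\top}$ form the space of symmetric $Y$ with $P^{\perp}YP^{\perp}=0$.
The orthogonal projection of $G$ onto this space is $G-P^{\perp}GP^{\perp}$, which is $W$ for $\sigma=1$.
So every solution of \eqref{eq:sub} satisfies $UD^{\top}+DU^{\top}=-W/L$.
Hence \eqref{eq:Xh}--\eqref{eq:slope} hold for all directions in the theorem, with $N:=L^2DD^{\top}\succeq0$.

Suppose that $\lambda_1\geq b$, and let $x:=u_1^{\top}Gu_1$.
By \eqref{eq:pos},
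\[
\Delta\geq\sum_{i\leq r}(u_i^{\top}Gu_i)^2\geq x^2+(r-1)\nu^2\lambda_1^2\geq2\nu\sqrt{r-1}\;x\lambda_1 .
\]
Using \eqref{eq:top} and then \eqref{eq:armijo}, we obtain
\[
\lambda_1(X_+)^2-\lambda_1^2\geq2\lambda_1\big(\lambda_1(X_+)-\lambda_1\big)\geq-2hx\lambda_1\geq-\frac{h\Delta}{\nu\sqrt{r-1}}\geq-\frac{f(X)-f(X_+)}{c\,\nu\sqrt{r-1}} .
\]
Thus $\lambda_1^2-f/(c\nu\sqrt{r-1})$ does not decrease in this step.
Since $f\geq0$, induction gives $\lambda_1(X_k)\geq\theta\geq b$ and $G_k\succeq\nu\theta\,\Id$ for all $k$.

It remains to show that $X_{\infty}$ exists.
We have $\Delta\geq(\nu\theta)^2$, so $\norm{W}_F\leq2\sqrt{\Delta}\leq2\Delta/(\nu\theta)$.
Convexity gives $0\geq f(X_+)-f(X)\geq-h\Delta+h^2\ip{G,N}$, so $h^2\tr N\leq h\Delta/(\nu\theta)$.
Hence $\norm{X_+-X}_F\leq3h\Delta/(\nu\theta)$.
These bounds are summable, because $\sum_kh_k\Delta_k\leq f(X_0)/c$.
By continuity, $\nabla f(X_{\infty})\succeq\nu\theta\,\Id$.
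\Eproof

\subsection{The proof of Corollary \ref{co:finite}: Finitely many measurements}\label{ap:finite}
All estimates on random quantities below hold with probability tending to one.

\smallskip
\emph{Step 1: Condition \eqref{eq:pos}.}
For unit vectors $u,v$, let $x_{u,v}(a):=(a^{\top}u)^2(a^{\top}v)^2$.
For a standard normal vector $a$ we have $\E x_{u,v}\geq1$ and $\E x_{u,v}^2\leq105$.
With $R:=525$, the inequality $\min\{x,R\}\geq x-x^2/(4R)$ gives $\E\min\{x_{u,v},R\}\geq0.95$.

The sets $\{a:x_{u,v}(a)>t\}$ are defined by one polynomial inequality of bounded degree in $2n+1$ parameters.
Such a class has VC dimension $O(n)$ \cite{GJ}.
For a class of VC dimension $d$, the expected largest deviation of the empirical probabilities from the true ones is $O(\sqrt{d/l})$ \cite[Section 8.3]{Ver}.
By the bounded differences inequality, for a large absolute constant $C_0$, this deviation is at most $1/(20R)$.
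Integrating over $t\in[0,R]$, we get $\frac1l\sum_ix_{u,v}(a_i)\geq0.9$ for all unit $u,v$.
Expanding $X\succeq0$ in its eigenvectors then yields
\[
\nabla f(X)\succeq\big(0.9\tr X-\norm{Z}\big)\Id,\qquad Z:=\frac1l\sum_{i=1}^{l}(a_i^{\top}\Xs a_i)\,a_ia_i^{\top}.
\]
We have $\E Z=\Id+2\Xs$ and $\E\norm{Z-\E Z}_F^2=O(n^2/l)=O(n)$.
By Markov's inequality, $\norm{Z}\leq n^{3/4}$.
Hence \eqref{eq:pos} holds with $\nu=\frac45$ and $b=10n^{3/4}$.

\smallskip
\emph{Step 2: The starting point.}
The matrix $U_0$ almost surely has full rank.
By the law of large numbers,
\[
T_0=\big(\tfrac13+o(1)\big)nr,\qquad \lambda:=\lambda_1(X_0)\geq\frac{(\mathbf{1}_n^{\top}U_0\mathbf{1}_r)^2}{nr}=\big(\tfrac14+o(1)\big)nr .
\]
Thus $T_0\leq(\frac43+o(1))\lambda$.
Conditionally on $U_0$, the value $f(X_0)$ has variance $O(T_0^4/l)$ and mean
\[
\tfrac12(T_0-1)^2+\norm{X_0-\Xs}_F^2\leq\tfrac12T_0^2+\lambda T_0+1 .
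\]
By Chebyshev's inequality, $f(X_0)\leq(\frac{20}{9}+o(1))\lambda^2$.
Since $c\sqrt{r-1}\geq3$, for large $n$,
\[
\lambda^2-\frac{f(X_0)}{c\,\nu\sqrt{r-1}}\geq\Big(\frac{2}{27}-o(1)\Big)\lambda^2\geq\Big(\frac{nr}{16}\Big)^2\geq b^2 .
\]
Theorem \ref{th:any} applies with $\theta=nr/16$.
\Eproof

\end{document}
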